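# Two Thresholds and Exact Regret for Stochastic Bandits under Probabilistic Unbounded Jamming

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan et al. (2020) showed that median-based bandit algorithms have $O(\log T)$ regret when each reward suffers an unbounded attack with a small enough probability $\rho$. The attacker in their radio experiment is a jammer, which can only lower rewards. We determine how large $\rho$ can be against a jammer when the reward laws are unknown. Suppose the best arm stochastically dominates the others and has a $\kappa$ times heavier upper tail. Then logarithmic regret is attainable if and only if $\rho<1-\kappa^{-1/2}$, while sublinear regret is attainable if and only if $\rho<1-\kappa^{-1}$. We find the optimal coefficient of $\log T$ for every suboptimal arm of every instance. Under two-sided attack, by contrast, the two thresholds coincide for every class of laws with densities. Finally, when the $K$ arms share an unknown noise law on $[0,1]$, the minimax regret against a jammer is asymptotic to $(1-\frac1K)\log\frac1{1-\rho}\cdot\frac{T}{\log T}$ for every $\rho\in(0,1)$.

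## 1 Introduction

A radio that learns which channel to use faces a bandit problem in which a hostile transmitter can corrupt the feedback. Guan et al. (2020) model this by an adversary that adds an arbitrary value to each reward with probability $\rho$. What can be learned depends on which values are allowed.

- In the *two-sided* model, any value is allowed. For Gaussian arms with variance $\sigma^2$ and smallest gap $\Delta$, Guan et al. obtain logarithmic regret when $\rho<\Phi(\Delta/4\sigma)-1/2$. The exact threshold is $1-1/(2\Phi(\Delta/2\sigma))$ (Agrawal et al. 2024). Both vanish with $\Delta$.
- In the *mean-shift* model, the value must be independent of the current noise. A known noise law can then be removed by deconvolution (Kotekal and Gao 2024; Diakonikolas et al. 2026).
- In the *jamming* model, the value may depend on the current reward but cannot be positive. The radio experiment of Guan et al. is of this kind, as is the attack they use to motivate forced exploration.

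This paper studies jamming without knowledge of the reward laws. A jammer can move a median, but it can thin an upper tail by a factor of at most $1-\rho$. This suggests that an arm can be learned efficiently once its tail advantage exceeds $1/(1-\rho)$. We show that this is the condition for sublinear regret, and that logarithmic regret requires the square of that advantage.

### 1.1 Our Contributions

- **Exact instance-dependent bounds.** We prove a lower bound on the pulls of each suboptimal arm and give an algorithm that matches it (Theorems 1 and 2). The two thresholds follow (Corollary 1).
- **Gaussian arms.** Logarithmic regret is attainable for every gap and every $\rho<1$. For small gaps, the optimal coefficient is about the fourth power of the coefficient that suffices when the noise law is known (Corollary 2).
- **A contrast with two-sided attack.** There, logarithmic regret holds up to the identifiability threshold of any class with densities (Theorem 3). No quantile assumption is needed.
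- **Exact minimax regret.** For an unknown common noise law, we find the leading term of the minimax regret for the whole range of adversaries between the two-sided one and the jammer (Theorem 4). It is attained by averaging suitably spaced order statistics.

The proofs are in the Supplementary Materials.

### 1.2 Related Works

**Bandits with unbounded corruption.** Altschuler et al. (2019), Niss and Tewari (2020) and Basu et al. (2022) study two-sided contamination. The closest result is that of Agrawal et al. (2024), who give a general information lower bound and an asymptotically optimal algorithm for Gaussian arms of known variance. Our bounds match on a nonparametric class, and allow $\rho\ge1/2$.

Ashutosh et al. (2021) showed, without attacks, that broad reward classes can exclude $O(\log T)$ regret while admitting any slightly larger rate. Our intermediate regime has that form, but is caused by the attack.

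Our first algorithm accumulates evidence against a reference arm, as do Jin and Zhou (2026), who recover the clean Gaussian constant under $o(\log T)$ total corruption. Ramdas (2026) relates evidence growth to optimal regret without corruption. Lemma 1 is an instance of the duality between such evidence and relative entropy (Larsson et al. 2025). Theorem 3 adapts the robust Scheffé tests of Chen et al. (2016).

**Tail-based robust estimation.** Carpentier et al. (2021) use extreme quantiles to estimate a Gaussian location under one-sided contamination, at logarithmic rates. Identifying a shift from tails also appears in sample selection models (D'Haultfœuille and Maurel 2013). Theorem 4 holds uniformly over unknown noise laws and has exact constants. Its least favorable noise is a discrete relative of the truncated Laplace mechanism in differential privacy (Geng et al. 2020).

## 2 Problem Formulation

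An instance $\nu=(F_1,\dots,F_K)$ consists of $K\ge2$ laws on $\mathbb R$ with finite means $\mu_i$ and a unique best arm $i^*$. Write $F_*=F_{i^*}$ and $\Delta_j=\mu_{i^*}-\mu_j$. Fix $0<\rho<1$ and $0\le\rho_+\le\rho$, both known to the player.

In round $t$ the player pulls $I_t$. A reward $\tilde X_t\sim F_{I_t}$ and an independent uniform variable $U_t\in[0,1]$ are drawn. The player observes $X_t=\tilde X_t+\eta_t$, where the adversary chooses $\eta_t$ subject to

$$
\eta_t\in\mathbb R\ \text{ if }U_t\le\rho_+,\qquad
\eta_t\le0\ \text{ if }\rho_+<U_t\le\rho,\qquad
\eta_t=0\ \text{ if }U_t>\rho .
$$

The adversary may randomize. It knows the instance, the policy, the past, $I_t$ and $\tilde X_t$. The **two-sided** adversary of Guan et al. has $\rho_+=\rho$, and a **jammer** has $\rho_+=0$.

Let $T_j(T)$ count the pulls of arm $j$ in $T$ rounds. Regret means the pseudo-regret $\bar R_T=\sum_j\Delta_j\mathbb E T_j(T)$.

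**Notations.** Put $p=1-\rho$ and $L=\log(1/p)$. For laws on $[-\infty,\infty]$, let $\bar F(x)=F((x,\infty])$, and write $G\succeq F$ if $\bar G\ge\bar F$ on $\mathbb R$. Let $F^\theta=\theta F+(1-\theta)\delta_{-\infty}$. The standard Gaussian CDF is $\Phi$, and $\bar\Phi=1-\Phi$.

Let $W_t^-$ equal $\tilde X_t$ if $U_t>\rho$, and $-\infty$ otherwise. Let $W_t^+$ equal $\tilde X_t$ if $U_t>\rho_+$, and $+\infty$ otherwise. Every adversary satisfies

$$W_t^-\le X_t\le W_t^+. \tag{1}$$

Along the pulls of one arm, these bounds are i.i.d. For a jammer, $W_t^+=\tilde X_t$.

## 3 Tail-based and Exploration-aided Elimination

### 3.1 Algorithm Overview

Suppose a jammer thins the tail of the best arm to $p\bar F_*$. A player who does not know the laws must allow that this thinned tail is genuine. It must also allow that another arm is slightly better and is being jammed, in which case that arm would show a tail of only about $p^2\bar F_*$. So an arm can be dismissed only if its tail falls below $p^2\bar F_*$ somewhere. Algorithm 1 searches for this evidence, and compares extreme observations when it finds none.

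Let $\Psi$ be the set of continuous nonincreasing functions $\psi:[-\infty,\infty]\to(0,1]$ with $\psi(-\infty)=1$. Fix a sequence $\psi_1,\psi_2,\dots$ that is dense in $\Psi$ in the supremum norm. Choose nondecreasing integers $g_k\to\infty$ with $1\le g_k\le k$, growing as slowly as desired. Put $n_k=kg_k$ and $\delta_k=g_k^{-1/4}$.

> **Algorithm 1 (tail-E-elimination).** Set $\ell_0=1$ and pull this arm once to obtain a *reference sample*. In stage $k=1,2,\dots$:
>
> 1. For $m\le k$, let $\hat\psi_m$ be the average of $\psi_m$ over the reference sample. Set $c_{k,m}=\rho+p(\hat\psi_m+1/k)$.
> 2. Call an arm *cleared in stage $k$* if, for some $m\le k$ and $n\le n_k$, its first $n$ exploration observations satisfy $\prod_{u\le n}\bigl(\psi_m(X_u)/c_{k,m}\bigr)\ge k^32^k$. Explore each arm until it is cleared or has $n_k$ exploration observations. These observations are kept across stages.
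> 3. Let $\hat x$ be the largest $x$ such that some uncleared arm has at least $\delta_kn_k$ exploration observations in $[x,\infty)$. Let $\ell_k$ be an uncleared arm with the most exploration observations in $[\hat x,\infty)$. If all arms are cleared, set $\ell_k=1$.
> 4. Pull $\ell_k$ for $2^k$ rounds. These observations become the new reference sample.

### 3.2 Analysis of Regret

In this subsection the adversary is a jammer.

**Assumption 1.** We have $F_*\succeq F_j$ for all $j$. There is also an $x_0$ with $\bar F_*(x_0)>0$ such that $\bar F_*(x)\ge\kappa\bar F_j(x)$ for all $x\ge x_0$ and $j\ne i^*$.

For $\kappa>1$, let $\mathcal S_\kappa$ be the class of instances satisfying this assumption. Gaussian arms with a common variance belong to every $\mathcal S_\kappa$. So do shifts of a common bounded noise, and exponential rewards with different means. Algorithm 1 uses neither $\kappa$ nor $T$.

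For $0<\theta<1$, define

$$
D_\theta(F,G)=\inf_{Q\succeq G^\theta}\mathrm{KL}(F\|Q),
\qquad
D_j=D_{p^2}(F_j,F_*),
$$

where $Q$ ranges over laws on $[-\infty,\infty]$. We use the convention $1/0=\infty$.

**Lemma 1.** The infimum is finite and attained. It is zero if and only if $\bar F\ge\theta\bar G$ everywhere. Moreover,

$$
D_\theta(F,G)=\sup_m\Bigl\{\mathbb E_F\log\psi_m-\log\bigl(1-\theta+\theta\,\mathbb E_G\psi_m\bigr)\Bigr\}.
$$

**Theorem 1 (upper bound).** Let $p\kappa>1$, $\nu\in\mathcal S_\kappa$ and $j\ne i^*$. Algorithm 1 satisfies

$$
\sup\mathbb E T_j(T)\le n_{\lfloor\log_2T\rfloor+1}+O(1)
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\sup\mathbb E T_j(T)}{\log T}\le\frac1{D_j}.
$$

The suprema are over all jammers, and the $O(1)$ term may depend on $\nu$.

Call a policy *consistent* on a class if $\bar R_T=o(T^\alpha)$ for every $\alpha>0$, every instance in the class and every jammer.

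**Theorem 2 (lower bound).** For every $\nu\in\mathcal S_\kappa$ and $j\ne i^*$, there is a memoryless jammer against which every policy consistent on $\mathcal S_\kappa$ satisfies

$$\liminf_{T\to\infty}\frac{\mathbb E T_j(T)}{\log T}\ge\frac1{D_j}.$$

The bounds match for each arm separately. For $K=2$ they therefore give the exact worst-case regret coefficient. For every $K$ they give the following classification, including the boundary points.

**Corollary 1 (two thresholds).** On $\mathcal S_\kappa$:

1. If $\rho<1-\kappa^{-1/2}$, Algorithm 1 has $O(\log T)$ regret on every instance.
2. If $1-\kappa^{-1/2}\le\rho<1-\kappa^{-1}$, no policy has $O(\log T)$ regret on every instance. However, for any $g(T)\to\infty$, some policy has $O(g(T)\log T)$ regret on every instance.
3. If $\rho\ge1-\kappa^{-1}$, every policy has $\limsup\bar R_T/T>0$ for some instance and jammer.

**Corollary 2 (Gaussian arms).** Let $F_i=\mathcal N(\mu_i,\sigma^2)$. Algorithm 1 has $O(\log T)$ regret for every $\rho\in(0,1)$. For fixed $\rho$, as $\Delta_j/\sigma\to0$,

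$$\frac1{D_j}=\exp\Bigl((2+o(1))\frac{\sigma^2L^2}{\Delta_j^2}\Bigr).$$

A policy told that the noise is $\mathcal N(0,\sigma^2)$ can attain the smaller coefficient

$$\frac1{D_p(F_j,F_*)}=\exp\Bigl(\bigl(\tfrac12+o(1)\bigr)\frac{\sigma^2L^2}{\Delta_j^2}\Bigr).$$

For comparison, a jammer can push the median of the best Gaussian arm below $\mu_j$ whenever $p\,\Phi(\Delta_j/\sigma)<1/2$.

### 3.3 Comparison with Two-sided Attack

Let $\mathcal C$ be any class of instances whose laws have densities with respect to one $\sigma$-finite Borel measure, and in which the best arm is not always the same. Define

$$d=\inf\max_i\mathrm{TV}(F_i,F_i'),\qquad \rho^*=\frac d{1+d},$$

where the infimum is over pairs in $\mathcal C$ with different best arms.

**Theorem 3.** Let the adversary be two-sided. If $\rho>\rho^*$, every policy has $\limsup\bar R_T/T>0$ for some instance in $\mathcal C$ and some adversary. If $\rho<\rho^*$, one policy satisfies, for every instance in $\mathcal C$ and every $j\ne i^*$,

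$$\sup\mathbb E T_j(T)\le\frac{18\log_2T}{(\rho^*-\rho)^2}+O(1).$$

So no such class has an interval like the one in Corollary 1(2). The density requirement does not explain the difference: the proof of Corollary 1(2) uses only laws with densities with respect to Lebesgue measure plus two fixed atoms.

## 4 Quantile-Ladder Explore-then-Commit

We now ask for guarantees that are uniform in the gaps. Arm $i$ pays $a_i+Z$, where $a_i\in[0,1]$ and the noise law is unknown but common to all arms. We consider two noise classes:

- *Bounded noise:* $Z\in[0,1]$.
- *Sub-Gaussian noise:* $\mathbb P(|Z|>x)\le2e^{-x^2/2\sigma^2}$ for $x\ge0$, with $\sigma$ known.

### 4.1 Algorithm Overview

A single quantile is unreliable here. If $Z$ is Bernoulli with mean just above $1/2$, a jammer can lower the median by $1$.

The remedy is to average several quantiles whose ranges under attack do not overlap. A clean tail mass $u$ can be inflated to at most $\rho_++(1-\rho_+)u$, and thinned to no less than $pu$. This leads to the ladder

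$$u_0=0,\qquad p\,u_{k+1}=\rho_++(1-\rho_+)u_k. \tag{2}$$

Between two consecutive rungs lies an observed quantile that is trapped between the corresponding clean quantiles. The widths of these traps telescope. An average over $N$ rungs therefore has uncertainty at most $1/N$ for bounded noise, whatever its shape.

Algorithm 2 adds slack for sampling error. Put $B=1$ for bounded noise and $B=\sigma\sqrt{2\log(2T)}+2\sigma$ for sub-Gaussian noise.

> **Algorithm 2 (ladder-ETC).** Set $\epsilon=1/\log T$, $n=\lceil T/\log^2T\rceil$, $\tilde u_0=(\log T)^6/T$, and
> $$v_k=(1+\epsilon)\bigl(\rho_++(1-\rho_+)\tilde u_k\bigr),\qquad \tilde u_{k+1}=(1+\epsilon)v_k/p.$$
> Let $\tilde N$ be the last index $k$ with $\tilde u_k<1$. For a jammer, use $\tilde u_k<1/2$ instead. Put $w=B/\tilde N$.
>
> 1. Pull each arm $n$ times.
> 2. Let $m_i$ be the average, over $0\le k<\tilde N$, of the $\lceil nv_k\rceil$-th largest observation of arm $i$.
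> 3. Choose $\tau$ so that $\pi_i=(m_i-\tau)_+/w$ sums to one. Draw an arm from $\pi$ and pull it in all remaining rounds.

### 4.2 Analysis of Regret

Let $V_T$ be the infimum over policies, which may know $T$, of the supremum of $\bar R_T$ over offsets, noise laws and adversaries.

**Theorem 4.** Fix $K$, $\rho$ and $\rho_+$, and let $T\to\infty$.

1. For bounded noise, with $\rho_+>0$ and $\rho+\rho_+<1$,
$$V_T\sim\Bigl(1-\frac1K\Bigr)\frac TN,\qquad
N=\left\lceil\frac{\log(\rho/\rho_+)}{\log\bigl((1-\rho_+)/p\bigr)}\right\rceil-1 .$$
For the two-sided adversary, read $N=\lceil1/\rho\rceil-2$.
2. For bounded noise and a jammer,
$$V_T\sim\Bigl(1-\frac1K\Bigr)\frac{LT}{\log T}.$$
3. For sub-Gaussian noise and a jammer,
$$V_T\sim\Bigl(1-\frac1K\Bigr)\sigma LT\sqrt{\frac2{\log T}}.$$

Algorithm 2 attains all three values. The lower bounds hold even if the player is told the noise law.

## 5 Conclusion

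Against a jammer, logarithmic regret extends well beyond the range of the median, but stops strictly before the best arm becomes unidentifiable. With a common bounded or sub-Gaussian noise law, regret is uniformly sublinear at every jamming probability. Our results are asymptotic, and the additive terms in Theorems 1 and 3 can be large. We have not determined the exact regret coefficient on $\mathcal S_\kappa$ for $K>2$, since the jammer in Theorem 2 depends on the arm.

# Supplementary Materials

## A Technical Lemmas

We use Hoeffding's and Chernoff's bounds, Wald's identity, and three further standard facts.

- **Ville's inequality.** A nonnegative martingale starting at $1$ ever reaches $b$ with probability at most $1/b$.
- **DKW inequality** (Massart 1990). The empirical CDF of $n$ i.i.d. variables is uniformly within $\eta$ of their CDF, except with probability $2e^{-2n\eta^2}$.
- **Change of measure** (Lai and Robbins 1985, in the form of Garivier et al. 2019). Suppose two bandits with i.i.d. observations differ only in arm $j$, whose laws are $P$ and $P'$. Put $x=\mathbb ET_j(T)/T$ and $x'=\mathbb E'T_j(T)/T$. Then
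$$\mathbb ET_j(T)\,\mathrm{KL}(P\|P')\ge(1-x)\log\frac1{1-x'}-\log2. \tag{3}$$

**Proof of Lemma 1.** The set $\{Q\succeq G^\theta\}$ is convex and weakly compact, because it is defined by the inequalities $\mathbb E_Qu\ge\mathbb E_{G^\theta}u$ for continuous nondecreasing $u$. It contains $(1-\theta)F+\theta G$, so the infimum is finite.

The variational formula for relative entropy reads

$$\mathrm{KL}(F\|Q)=\sup_\psi\{\mathbb E_F\log\psi+1-\mathbb E_Q\psi\},$$

where $\psi$ ranges over positive continuous functions on $[-\infty,\infty]$. Hence KL is lower semicontinuous in $Q$, and the infimum is attained. It is zero exactly when $Q=F$ is admissible.

The expression in braces is continuous and concave in $\psi$, and continuous and affine in $Q$. By the minimax theorem of Sion (1958),

$$D_\theta(F,G)=\sup_\psi\Bigl\{\mathbb E_F\log\psi+1-\max_{Q\succeq G^\theta}\mathbb E_Q\psi\Bigr\}.$$

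Let $\psi^*(x)=\max_{y\ge x}\psi(y)$. This function is continuous, nonincreasing and at least $\psi$, so the inner maximum is at most $\mathbb E_{G^\theta}\psi^*$. Equality is attained by moving each $x$ to the smallest maximizer of $\psi$ on $[x,\infty]$.

Replacing $\psi$ by $\psi^*$ therefore cannot lower the objective, and we may assume that $\psi$ is nonincreasing. Optimizing over positive multiples of $\psi$ gives $\mathbb E_F\log\psi-\log\mathbb E_{G^\theta}\psi$. We may now normalize $\psi$ to lie in $\Psi$. This last expression is continuous on $\Psi$ in the supremum norm, so the dense sequence suffices. ∎

## B Proof of Theorem 1

Draw in advance the i.i.d. pairs $(\tilde X,U)$ used by each arm's exploration pulls. All the bounds below are uniform over jammers.

**The reference sample.** Write $\ell=\ell_{k-1}$. Let $A_k$ be the event that, for all $m\le k$,

$$\mathbb E_{F_\ell}\psi_m-\frac1k\le\hat\psi_m\le\rho+p\,\mathbb E_{F_\ell}\psi_m+\frac1k .$$

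By (1), $\psi_m(\tilde X)\le\psi_m(X)\le\psi_m(W^-)$. The reference sample has $2^{k-1}$ observations, so Hoeffding's inequality gives $\mathbb P(A_k^c)\le2k\exp(-2^k/k^2)$.

**The best arm is rarely cleared.** Put $b_m=\rho+p\,\mathbb E_{F_*}\psi_m$. Since $F_*\succeq F_\ell$, we have $c_{k,m}\ge b_m$ on $A_k$. The best arm's product in step 2 is then at most $\prod_u(\psi_m(W_u^-)/b_m)$, which is a nonnegative martingale starting at $1$. Ville's inequality and a union bound over $m\le k$ give

$$\mathbb P(A_k,\ i^*\text{ is cleared in stage }k)\le k^{-2}2^{-k}.$$

**An uncleared best arm is selected.** For an uncleared arm $i$, let $S_i(x)$ be the fraction of its $n_k$ exploration observations in $[x,\infty)$. Note that $n_k\delta_k^4=k$. By (1) and DKW, except with probability $2Ke^{-2k}$, the uncleared arms satisfy, for all real $x$,

$$S_{i^*}(x)\ge pF_*([x,\infty))-\delta_k^2,\qquad S_j(x)\le F_j([x,\infty))+\delta_k^2\quad(j\ne i^*).$$

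Suppose these bounds hold and $i^*$ is uncleared. Choose $x_1>x_0$ with $F_*([x_1,\infty))>0$. For large $k$ we have $S_{i^*}(x_1)\ge\delta_k$, so $\hat x\ge x_1$. Taking left limits in Assumption 1 gives $F_*([\hat x,\infty))\ge\kappa F_j([\hat x,\infty))$.

If an arm $j\ne i^*$ were selected, then $y=S_j(\hat x)\ge\delta_k$, and

$$S_{i^*}(\hat x)\ge p\kappa(y-\delta_k^2)-\delta_k^2>y$$

as soon as $\delta_k<(p\kappa-1)/(p\kappa+1)$. This contradicts the selection rule. Combining the three failure probabilities yields

$$\sum_k2^k\,\mathbb P(\ell_k\ne i^*)=O(1). \tag{4}$$

**Counting pulls.** By time $T$, the stage index is at most $k_T=\lfloor\log_2T\rfloor+1$. Arm $j$ has at most $n_{k_T}$ exploration pulls, and (4) bounds its other pulls. This proves the first claim.

For the second, assume $D_j>0$. Fix $m$ and $\epsilon>0$ such that

$$\beta:=\mathbb E_{F_j}\log\psi_m-\log c>0,\qquad c:=1-p^2+p^2\,\mathbb E_{F_*}\psi_m+\epsilon .$$

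Call stage $k$ *good* if $k\ge\max(m,2/\epsilon)$, $A_k$ holds and $\ell_{k-1}=i^*$. Since $\rho+p\rho=1-p^2$, a good stage has $c_{k,m}\le c$.

Let $\tau$ be the first $n$ at which arm $j$'s clean exploration rewards satisfy

$$\sum_{u\le n}\log\frac{\psi_m(\tilde X_u)}c\ge\log\bigl(k_T^32^{k_T}\bigr).$$

The increments are bounded and have mean $\beta$, so Wald's identity gives $\mathbb E\tau=(1+o(1))\log T/\beta$.

Jamming can only increase $\psi_m$. Hence no good stage $k\le k_T$ explores arm $j$ beyond its $\tau$-th observation. The other stages contribute at most $\sum_kk^2\,\mathbb P(\text{stage }k\text{ is not good})=O(1)$ pulls in expectation. By Lemma 1, $\beta$ can be taken arbitrarily close to $D_j$. ∎

## C Proof of Theorem 2

Put $\theta=p^2$, and let $Q$ attain $D_j$. Choose $M\ge1$ such that $Q$ and $F_j$ both give mass at most $\rho$ to the real interval $(-\infty,-M)$.

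**The jammer.** It leaves arm $j$ alone. Whenever it can attack another arm, it replaces the reward $x$ by $\min(x,-M)$. For $i\ne j$, the observed law $P_i$ has a finite mean and satisfies

$$\bar P_i(x)=p\bar F_i(x)\le p\bar F_*(x)\qquad(x\ge-M). \tag{5}$$

**A real-valued approximation to $Q$.** Fix $0<\epsilon<1/2$. Couple $Y\sim Q$ and $W\sim F_*^\theta$ so that $Y\ge W$. Let $Q_a$ be the law of the variable that equals $Y$ if $|Y|\le a$, and $\max(W,0)$ otherwise. It has a finite mean, and $Q_a\succeq F_*^\theta$.

Define a law $H$ on $[0,\infty)$, also with a finite mean, by

$$\bar H(x)=\min\{1,\ (\kappa/\epsilon)\bar F_*(x)+e^{-x}\}.$$

Set

$$Q'=(1-\epsilon)Q_a+\epsilon\bigl((1-\theta)F_j+\theta H\bigr).$$

This law has three properties:

- (a) $\bar Q'\ge\theta\bar F_*$ everywhere.
- (b) For all large $x$, $\bar Q'(x)>0$ and $\bar Q'(x)\ge\kappa\theta\bar F_*(x)$.
- (c) $Q'((-\infty,-M))\le\rho$.

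As measures, $Q'\ge(1-\epsilon)Q$ on $[-a,a]$, and $Q'\ge\epsilon(1-\theta)F_j$ everywhere. Therefore

$$
\mathrm{KL}(F_j\|Q')\le\int_{[-a,a]}\log\frac{dF_j}{dQ}\,dF_j+\log\frac1{1-\epsilon}+F_j([-a,a]^c)\log\frac1{\epsilon(1-\theta)} .
$$

Take $a$ large enough that the right side is at most $D_j+3\epsilon$.

**The alternative instance.** In $\nu'$, each arm $i\ne j$ has clean law $P_i$ and is never attacked. Let $q$ be the quantile function of $Q'$. Arm $j$ pays $q(\xi)$, with $\xi$ uniform on $(\rho,1)$. Its clean law therefore satisfies $\bar F_j'=\min(1,\bar Q'/p)$.

Whenever possible, the jammer replaces this reward by $q(\xi')$, with $\xi'$ uniform on $(0,\rho)$. This never raises the reward, and the observed law is $Q'$.

We check that $\nu'\in\mathcal S_\kappa$, with best arm $j$. For $x<-M$, property (c) gives $\bar F_j'(x)=1$. For $x\ge-M$, property (a) and (5) give $\bar F_j'(x)\ge p\bar F_*(x)\ge\bar P_i(x)$. For large $x$, property (b) gives $\bar F_j'(x)>0$ and $\bar F_j'(x)\ge\kappa\bar P_i(x)$.

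**Change of measure.** The two observed bandits differ only in arm $j$. In (3), consistency gives $x\to0$ and $1-x'=o(T^{\alpha-1})$ for every $\alpha>0$. Hence

$$\liminf_{T\to\infty}\frac{\mathbb ET_j(T)}{\log T}\ge\frac1{D_j+3\epsilon}.$$

The jammer on $\nu$ does not depend on $\epsilon$, so we may let $\epsilon\to0$. ∎

## D Proof of Corollary 1

If $p^2\kappa>1$, then $\bar F_j(x_0)<p^2\bar F_*(x_0)$, so $D_j>0$. Theorem 1 gives part 1. Its first claim, with $g_k$ growing slowly enough, gives the upper bound in part 2.

For the lower bounds, let the suboptimal arms be standard exponential, and let the best arm be a standard exponential plus $\log\kappa$. This instance belongs to $\mathcal S_\kappa$, and $\bar F_*\le\kappa\bar F_j$ everywhere.

If $p^2\kappa\le1$, then $D_j=0$, and Theorem 2 rules out $O(\log T)$ regret on the class. Its proof can here use $Q=F_j$ and $M=1$. All laws involved are then absolutely continuous apart from atoms at $0$ and $-1$.

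If $p\kappa\le1$, the jammer attacks the best arm with probability $1-1/\kappa\le\rho$. It substitutes a standard exponential conditioned to be below $\log\kappa$. All arms now appear standard exponential. Averaged over the position of the best arm, the regret is $(1-1/K)T\log\kappa$. ∎

## E Proof of Corollary 2

The instance belongs to every $\mathcal S_\kappa$, so Corollary 1 gives logarithmic regret.

**Size of the coefficients.** Rescale so that $F=\mathcal N(0,1)$ and $G=\mathcal N(\Delta,1)$. Then $dG/dF=e^{\Delta x-\Delta^2/2}$. Put $b=\log(1/\theta)$, fix $0<\epsilon<b$, and let $x_\pm=(b\pm\epsilon)/\Delta+\Delta/2$.

Every admissible $Q$ has $\bar Q(x_+)\ge e^\epsilon\bar F(x_+)$. Since KL dominates the squared Hellinger distance,

$$D_\theta(F,G)\ge(e^{\epsilon/2}-1)^2\,\bar\Phi(x_+).$$

Conversely, put $r=\bar G(x_-)$. Let $Q$ be $(1-r)F$ plus the restriction of $G$ to $(x_-,\infty)$. Below $x_-$ we have $\theta G\le e^{-\epsilon}F$ as measures. So for small $\Delta$ we have $Q\ge\theta G$, and

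$$D_\theta(F,G)\le-\log(1-r)\le2\bar\Phi(x_--\Delta).$$

Since $-\log\bar\Phi(x)\sim x^2/2$ and $\epsilon$ is arbitrary, $\log(1/D_\theta)\sim b^2/(2\Delta^2)$. Now take $\theta=p^2$ and $\theta=p$.

**Known noise.** Let $Y$ be the $\lceil2^{k-1}/k\rceil$-th largest reference observation. Replace step 1 of Algorithm 1 by

$$\hat\mu=Y-\sigma\bar\Phi^{-1}\Bigl(\frac1{2k}\Bigr),\qquad c_{k,m}=\rho+p\,\mathbb E_{\mathcal N(\hat\mu,\sigma^2)}\psi_m .$$

For $k>2/p$, redefine $A_k$ as the event

$$\bar\Phi^{-1}\Bigl(\frac2{pk}\Bigr)\le\frac{Y-\mu_\ell}\sigma\le\bar\Phi^{-1}\Bigl(\frac1{2k}\Bigr).$$

By (1) and Hoeffding's inequality, $\mathbb P(A_k^c)\le2\exp(-2^{k-2}/k^2)$.

The two endpoints differ by $o(1)$ as $k\to\infty$. Thus $\mu_\ell-o(1)\le\hat\mu\le\mu_\ell$ on $A_k$. It follows that $c_{k,m}\ge b_m$ on $A_k$, and that $c_{k,m}\le b_m+o(1)$ for fixed $m$ if also $\ell=i^*$. The proof in Section B now applies with $c=b_m+\epsilon$, and Lemma 1 gives the coefficient $1/D_p(F_j,F_*)$. ∎

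## F Proof of Theorem 3

**Lower bound.** If $\rho>\rho^*$, two instances with different best arms satisfy $\mathrm{TV}(F_i,F_i')\le\rho/p$ for all $i$. Their densities then satisfy $\int p\max(f_i,f_i')\le1$. Complete $p\max(f_i,f_i')$ to a probability law. The adversary can produce this law from either instance, so the two regrets sum to at least a constant times $T$.

**Upper bound.** Let $\gamma=\rho^*-\rho>0$. Then $p(1+d)\ge1+\gamma$. Since $L^1$ is separable, we can list instances $\nu^1,\nu^2,\dots$ in $\mathcal C$ so that every member of $\mathcal C$ is approximated, in total variation on each arm, by listed instances with the same best arm.

In stage $k$, bring each arm up to $\lceil18k/\gamma^2\rceil$ exploration observations. For arm $i$, consider the sets $\{f_i^a>f_i^b\}$ with $a,b\le k$, and their complements. Call $\nu^a$, $a\le k$, *plausible* if, for every arm $i$, each of these sets $A$ has empirical frequency at least $pF_i^a(A)-\gamma/3$. Pull the best arm of a plausible instance $2^k$ times, or arm 1 if there is none.

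All plausible instances have the same best arm. Otherwise, take two with different best arms, and an arm on which they are at distance at least $d$. Adding the inequalities for $\{f_i^a>f_i^b\}$ and its complement gives $1\ge p(1+d)-2\gamma/3>1$.

For large $k$, the first $k$ listed instances include one within $\gamma/6$ of the truth with the correct best arm. Apply Hoeffding's inequality to the indicators of $\{U>\rho,\ \tilde X\in A\}$. That instance is plausible except with probability $2Kk^2e^{-k}$. Since $\sum_k2^kk^2e^{-k}<\infty$ and at most $\log_2T+1$ stages begin by time $T$, the bound follows. ∎

## G Proof of Theorem 4

For $0<\rho_+<\rho$, the solution of (2) is

$$u_k=\frac{\rho_+(\lambda^k-1)}{\rho-\rho_+},\qquad\lambda=\frac{1-\rho_+}p .$$

For $\rho_+=\rho$, it is $u_k=k\rho/p$. In both cases, the stated $N$ is the last index with $u_N<1$. The condition $\rho+\rho_+<1$ ensures $N\ge1$.

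**Upper bound.** For $k\le\tilde N$, let $z_k=\min\{z:\mathbb P(Z>z)\le\tilde u_k\}$. Then

$$\mathbb P(Z>z_k)\le\tilde u_k\le\mathbb P(Z\ge z_k).$$

For bounded noise, $z_k\in[0,1]$. In case 3, $z_0\le\sigma\sqrt{2\log(2T)}$ and $z_{\tilde N}\ge-2\sigma$. Thus $z_0-z_{\tilde N}\le B$ in every case.

For arm $i$ and $k<\tilde N$,

$$\mathbb P(W^+>a_i+z_k)\le\frac{v_k}{1+\epsilon},\qquad
\mathbb P(W^-\ge a_i+z_{k+1})\ge(1+\epsilon)v_k .$$

By (1) and Chernoff's bound, the $\lceil nv_k\rceil$-th largest observation lies in $[a_i+z_{k+1},\,a_i+z_k]$ except with probability

$$2e^{-nv_k\epsilon^2/6}\le2e^{-(\log T)^2/6}.$$

There are $K\tilde N=O(\log T)$ such statements, so all hold with probability $1-o(1/T)$. Averaging them and telescoping gives

$$a_i+c\le m_i\le a_i+c+w,\qquad c=\frac1{\tilde N}\sum_{k=1}^{\tilde N}z_k .$$

The constant $c$ is the same for all arms. Hence $\Delta_j\le m_{i^*}-m_j+w$.

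The definition of $\pi$ gives $m_i-w\pi_i\le\tau$ and $\sum_j\pi_jm_j=\tau+w\sum_j\pi_j^2$. Therefore

$$
\sum_j\pi_j\Delta_j
\le m_{i^*}-\sum_j\pi_jm_j+w(1-\pi_{i^*})
\le w\Bigl(1-\sum_j\pi_j^2\Bigr)
\le w\Bigl(1-\frac1K\Bigr).
$$

It follows that $\bar R_T\le Kn+o(1)+(1-1/K)BT/\tilde N$, and $Kn=o(T/\log T)$.

In case 1, $\tilde u_k\ge u_k$ and $\tilde u_k\to u_k$, so $\tilde N=N$ for large $T$. For a jammer, $\tilde u_k=\tilde u_0\bigl((1+\epsilon)^2/p\bigr)^k$, so $\tilde N\sim\log T/L$. This proves the three upper bounds.

**Lower bound.** Take $r=\rho_+$ in case 1, and $r=1/(T\log T)$ in cases 2 and 3. Define $u_k$, $\lambda$ and $N$ as above, with $r$ in place of $\rho_+$. In cases 2 and 3, $N\sim\log T/L$ and $\log\lambda\to L$.

For $0<\Delta\le1$, define $Z$ on $\{0,\Delta,\dots,N\Delta\}$ by

$$\mathbb P\bigl(Z>(N-k)\Delta\bigr)=u_k\qquad(0\le k\le N).$$

Let $P=(1-r)\,\mathrm{Law}(Z)+r\,\delta_{(N+1)\Delta}$. By (2),

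$$\bar P\bigl((N-k)\Delta\bigr)=p\,u_{k+1}\qquad(0\le k\le N). \tag{6}$$

One arm, chosen uniformly at random, pays $Z+\Delta$. The others pay $Z$.

On the best arm, the adversary outputs $\Delta$ with total probability $pu_{N+1}-p$, and $0$ with total probability $1-pu_{N+1}$. These numbers sum to $\rho$. They are nonnegative because $u_{N+1}\ge1$ and $pu_{N+1}=r+(1-r)u_N\le1$. Neither replacement raises the reward.

The observed tail of the best arm at $(N-k)\Delta$ is $pu_{k+1}$ for $k<N$. At zero it is $p+(pu_{N+1}-p)=pu_{N+1}$. By (6), the observed law is exactly $P$.

In case 1, the adversary raises the other arms to $(N+1)\Delta$ with probability $r$. All arms then have observed law $P$, and every policy has average regret $(1-1/K)\Delta T$.

In cases 2 and 3, it leaves the other arms alone. Each observed law is within total variation $r$ of $P$. By coupling, the whole interaction is within $rT=1/\log T$ of the interaction in which every arm has law $P$. The average regret is therefore at least $(1-1/K-1/\log T)\Delta T$.

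Taking $\Delta=1/N$ proves cases 1 and 2.

For case 3, subtract $\Delta$ from all rewards and observations, so that the noise is $Z-\Delta$, and take

$$\Delta=\sigma\sqrt{\frac{2\log\lambda}N}\sim\sigma L\sqrt{\frac2{\log T}} .$$

Since $u_k\le u_{k+1}/\lambda$, we have $\mathbb P(Z>j\Delta)\le\lambda^{-j}$ for all integers $j\ge0$. So for $0\le x\le N\Delta$,

$$\mathbb P(Z-\Delta>x)\le\lambda^{-x/\Delta}=e^{-xN\Delta/2\sigma^2}\le e^{-x^2/2\sigma^2}.$$

For larger $x$ this probability is zero. The lower tail $\mathbb P(Z-\Delta<-x)$ vanishes for $x\ge\Delta$. For $x<\Delta$, the sub-Gaussian bound exceeds one once $\Delta\le\sigma$. The noise is thus admissible for large $T$, which proves case 3.

In each case the noise law does not depend on which arm is best, so revealing it does not help the player. ∎
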